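\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}

\newtheorem{Prop}{Proposition}
\newtheorem{Lem}[Prop]{Lemma}
\newtheorem{Th}[Prop]{Theorem}
\newtheorem{corollary}[Prop]{Corollary}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\hd}{\operatorname{hd}}
\newcommand{\Inf}{\operatorname{Inf}}

\title{On the approximability of uncapacitated multi-plant lot-sizing problems with non-speculative or time-invariant costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that makes many items at several plants must decide where to produce, where to store and which shipments to share. This paper studies how well these decisions can be approximated in the multi-item uncapacitated multi-plant lot-sizing problem with fixed transfer costs. For non-speculative (Wagner--Whitin) unit costs, arbitrary fixed costs and a fixed number $k$ of plants, we show that the best ratio attainable in polynomial time grows as $\Theta(k^2/\log k)$, unless $\mathrm{P}=\mathrm{NP}$. This ratio does not depend on the numbers of items and periods, and it is asymptotically smaller than the integrality gap of the multi-commodity formulation, which we show to be $\Theta(k^2)$. For time-invariant costs, which may be speculative, we give a $16k^2$-approximation and prove NP-hardness within a factor $\Omega(k/\log k)$. Both hardness results rely on the recently announced Unique Games Theorem.
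\end{abstract}

\section{Introduction}

When plants can supply one another, each item has many routes to its demands, and the fixed cost of a shipment is shared by all the items on board. The multi-item uncapacitated multi-plant lot-sizing problem with fixed transfer costs is the basic model of this situation. Cunha, Kramer and Melo (2020) proved that it is NP-hard with one item and one period, and also with two plants. Since a firm typically has few plants, many items and a long horizon, it is natural to ask for guarantees that depend on the number of plants alone. In this paper we give such guarantees under two classical cost assumptions, and determine the best possible order of growth under one of them.

Uncapacitated single-item lot-sizing is polynomially solvable at one facility (Wagner \& Whitin, 1958) and in serial systems of fixed length (Zangwill, 1969; Ahmed, He, Li \& Nemhauser, 2016). The joint-replenishment and one-warehouse multi-retailer problems are NP-hard (Arkin, Joneja \& Roundy, 1989), but have constant-factor approximations when the individual setup costs are time-invariant (Levi, Roundy \& Shmoys, 2006; Levi, Roundy, Shmoys \& Sviridenko, 2008; Bienkowski et al., 2014). Richer joint ordering costs are treated by Bosman and Olver (2020) and by Levi, Perakis and Zhang (2026). In these multi-item models an item does not choose among producing plants or storage networks. Some assumption on the costs is unavoidable. With freely varying setup costs, joint replenishment contains set cover, with items as elements and periods as sets. The reduction of Cunha et al.\ (2020) carries this to two plants, which excludes every constant ratio unless $\mathrm{P}=\mathrm{NP}$ (Dinur \& Steurer, 2014).

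Work on lot-sizing with transfers has concentrated on exact and heuristic methods. Herer and Tzur (2001) solved a single-item model with two locations in polynomial time, and later gave optimal and heuristic algorithms for more locations (Herer \& Tzur, 2003). Heuristics for the capacitated multi-item problem are due to Sambasivan and Schmidt (2002) and to Nascimento, Resende and Toledo (2010). Kakimura, Madarasi, Matuschke and Varga (2025) studied a static network design problem in which each commodity has its own admissible arcs, with ratios that depend on the number of commodities. We know of no earlier guarantee for the multi-item multi-plant problem that is independent of both the number of items and the horizon.

Our main contribution concerns non-speculative unit costs, under which producing or shipping early never saves variable cost. Setup costs and fixed transfer costs may vary arbitrarily. For every fixed number $k$ of plants we give a deterministic polynomial-time $O(k^2/\log k)$-approximation, whose running time has an exponent depending on $k$. For every large fixed $k$ we show that improving this ratio by more than an absolute constant factor is NP-hard. The latter result uses the Unique Games Theorem, conjectured by Khot (2002) and proved in a recent preprint (OpenAI, 2026). We also give two algorithms that are polynomial in $k$ as well, with ratio $k(k+3)/2$ for non-speculative costs and $16k^2$ for time-invariant costs. Up to constant factors, they match the integrality gap of the multi-commodity formulation. For time-invariant costs our hardness bound is only $\Omega(k/\log k)$.

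Section~\ref{sec:problem} states the problem and its multi-commodity relaxation. Section~\ref{sec:ns} rounds this relaxation for non-speculative costs, and Section~\ref{sec:main} obtains the ratio $O(k^2/\log k)$ from a stronger one. Section~\ref{sec:ti} deals with time-invariant costs. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:final} concludes.

\section{The multi-item uncapacitated multi-plant lot-sizing problem and its multi-commodity relaxation}
\label{sec:problem}

We use the model MIUMPLS of Cunha et al.\ (2020), writing $k$ for the number of plants. There are items $I=\{1,\dots,NI\}$, plants $P=\{1,\dots,k\}$ and periods $T=\{1,\dots,NT\}$. A \emph{link} is an ordered pair of distinct plants, and $E$ is the set of links. For item $i$, plant $p$ and period $t$ we are given a demand $d^{ip}_t$, a setup cost $f^{ip}_t$, a unit production cost $c^{ip}_t$ and a unit holding cost $h^{ip}_t$. Using link $(p,l)$ in period $t$ costs $F^{pl}_t$, plus $r^{ipl}_t$ for each unit of item $i$. All data are nonnegative rationals. Let $x$, $s$ and $w$ denote the amounts produced, stored and transferred, with $s^{ip}_0=0$. Let $y$ and $Y$ indicate setups and transfers, and let $\Delta$ be the total demand. The problem is
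\begin{align*}
\min\ & \sum_{i,p,t}\Big(c^{ip}_tx^{ip}_t+f^{ip}_ty^{ip}_t+h^{ip}_ts^{ip}_t+\sum_{l\ne p}r^{ipl}_tw^{ipl}_t\Big)+\sum_{(p,l)\in E}\sum_t F^{pl}_tY^{pl}_t\\
& s^{ip}_{t-1}+x^{ip}_t+\sum_{l\ne p}w^{ilp}_t=s^{ip}_t+\sum_{l\ne p}w^{ipl}_t+d^{ip}_t,\quad\text{for all } i,p,t,\\
& x^{ip}_t\le\Delta y^{ip}_t,\quad w^{ipl}_t\le\Delta Y^{pl}_t,\quad\text{for all } i,p,t \text{ and } l\ne p,\\
& x,s,w\ge0,\quad y,Y\text{ binary}.
\end{align*}
The costs are \emph{time-invariant} if none of $f,c,h,r,F$ depends on $t$. They are \emph{non-speculative} if
\begin{equation}\label{eq:ns}
c^{ip}_t+h^{ip}_t\ge c^{ip}_{t+1}\qquad\text{and}\qquad r^{ipl}_t+h^{il}_t\ge h^{ip}_t+r^{ipl}_{t+1}
\end{equation}
for all items, plants, links and periods $t<NT$. This is the usual condition for multi-level models; see van Hoesel, Romeijn, Romero Morales and Wagelmans (2005). Our algorithms also allow links to be left out of $E$, and \eqref{eq:ns} is then required only for the remaining ones. It holds, for example, if the unit costs are time-invariant and holding costs do not decrease along any link.

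We represent production at plant $q$ by an arc $(0,q)$. An \emph{arc} $e$ is a production arc or a link, and $\hd e$ is its head. An \emph{operation} is a pair $(e,u)$ of an arc and a period. It is \emph{open} for an item if the corresponding variable $y$ or $Y$ equals one. A \emph{demand} is a triple $j=(i,p,t)$ with $d_j=d^{ip}_t>0$. A \emph{route} for $j$ is a sequence of operations
\[
((0,p_0),u_0),\ ((p_0,p_1),u_1),\ \dots,\ ((p_{a-1},p_a),u_a),\qquad p_a=p,\quad u_0\le\dots\le u_a\le t,
\]
and its \emph{unit cost} is the production, transfer and holding cost of one unit of item $i$ along it. As there are no capacities, it is optimal to send each demand along a cheapest open route. A plan is therefore described by its open operations.

The \emph{multi-commodity relaxation} (MC) has variables $y,Y\in[0,1]$ and, for each demand $j=(i,p,t)$, a probability distribution over its routes. The probability of using $((0,q),u)$ is at most $y^{iq}_u$, and that of using a transfer $(e,u)$ is at most $Y^e_u$. With $C_j$ the expected unit cost, the objective is
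\[
\sum_{e,u}F^e_uY^e_u+\sum_{i,q,u}f^{iq}_uy^{iq}_u+\sum_jd_jC_j .
\]
We denote its first two terms by $z_F$ and $z_f$. Each distribution is a unit flow in the time-expanded network, so MC is a linear program of polynomial size. The \emph{mass} of an arc over a set of periods is the sum of its variables $y$ or $Y$ over these periods.

The next lemma is the random shift of Levi et al.\ (2008).

\begin{Lem}\label{lem:grid}
Let $v\in[0,1]^T$, let $a_u\ge0$ for $u\in T$, and let $\varepsilon>0$. In time polynomial in the input and $1/\varepsilon$ one can find periods $g_1\le\dots\le g_m$ with $\sum_na_{g_n}\le\varepsilon^{-1}\sum_ua_uv_u$ and the following property. Put $g_n=0$ for $n\le0$ and $g_n=NT+1$ for $n>m$. Then $\sum_{g_n<u<g_{n'}}v_u<(n'-n)\varepsilon$ for all integers $n<n'$.
\end{Lem}
\begin{proof}
Let $X_u=v_1+\dots+v_u$ and draw $\theta$ uniformly from $(0,\varepsilon]$. For $n=1,2,\dots$, let $g_n$ be the period $u$ with $X_{u-1}<\theta+(n-1)\varepsilon\le X_u$, as long as there is one. If $g_n<g_{n'}$, then $X_{g_n}\ge\theta+(n-1)\varepsilon$ and $X_{g_{n'}-1}<\theta+(n'-1)\varepsilon$, which gives the property. Period $u$ occurs $v_u/\varepsilon$ times in expectation. There are $O(NT)$ different outcomes, and we take the cheapest.
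\end{proof}

We call this sequence the \emph{$\varepsilon$-grid} of $v$. It is always applied to the variables of one arc, with their fixed costs as $a$. An interval that contains no grid period has mass less than $\varepsilon$.

\section{Approximation of the multi-plant problem with non-speculative costs}
\label{sec:ns}

This section turns non-speculative instances into a covering problem over cuts, which yields a first guarantee.

Fix a demand $j=(i,p,t)$. For $u\le t$ let $H^q_u=h^{iq}_u+\dots+h^{iq}_{t-1}$, and define
\[
\gamma_j((0,q),u)=c^{iq}_u+H^q_u,\qquad \gamma_j((q,l),u)=r^{iql}_u+H^l_u-H^q_u .
\]
The unit cost of a route is the sum of $\gamma_j$ over its operations. By \eqref{eq:ns}, $\gamma_j(e,u)$ is nonincreasing in $u$. It is nonnegative at $u=t$, and hence everywhere. Call $(e,u)$ \emph{$B$-cheap} if $u\le t$ and $\gamma_j(e,u)\le B$, and call a route $B$-cheap if all its operations are. A route of unit cost at most $B$ is $B$-cheap. Conversely, in an open $B$-cheap route we can delete the operations between any two visits to the same plant. At most $k$ operations remain, so there is an open route of unit cost at most $kB$.

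A \emph{cut} for $j$ is a vector $\lambda\in\{0,\dots,t\}^P$ with $\lambda_p=t$; we also put $\lambda_0=0$. The \emph{window} of an arc $e=(q,l)$ is
\[
W_e=W_e(j,B,\lambda)=\{u:\ \lambda_q<u\le\lambda_l\text{ and }(e,u)\text{ is $B$-cheap}\}.
\]
By the monotonicity of $\gamma_j$, it is either empty or an interval ending at $\lambda_{\hd e}$.

\begin{Lem}\label{lem:cut}
Fix a demand $j=(i,p,t)$ and a number $B$.
\begin{enumerate}
\item[(a)] For every cut, every $B$-cheap route uses an operation $(e,u)$ with $u\in W_e$.
\item[(b)] If no $B$-cheap route is open, there is a cut $\lambda$ for which no arc is open in its window. Moreover, the plants with $\lambda_q>0$ form a tree rooted at $p$ such that, if $l$ is the parent of $q$, then $\lambda_q$ is the last period up to $\lambda_l$ in which $(q,l)$ is open.
\end{enumerate}
\end{Lem}
\begin{proof}
For (a), take the first operation $((q,l),u)$ of the route with $u\le\lambda_l$. It exists because the last operation qualifies. Either $q=0$, or the preceding operation took place after $\lambda_q$. In both cases $\lambda_q<u$.

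For (b), let $\lambda_q$ be the latest period from which a unit at $q$ can reach $p$ by period $t$, using storage and open $B$-cheap transfers. Put $\lambda_q=0$ if there is no such period. Let $((q,l),u)$ be open and $B$-cheap, with $u\le\lambda_l$. Then $q\ne0$ by hypothesis, and $\lambda_q\ge u$ by definition. So no arc is open in its window.

Now let $q\ne p$ and $\lambda_q>0$. Among the ways of reaching $p$ from $q$ in period $\lambda_q$, take one with fewest transfers. It begins with a transfer $((q,l),\lambda_q)$, and we make $l$ the parent of $q$. Either $\lambda_l>\lambda_q$, or $\lambda_l=\lambda_q$ and $l$ needs fewer transfers. The parents therefore form a tree. The window of $(q,l)$ consists of all periods in $(\lambda_q,\lambda_l]$, and so the link is closed in all of them.
\end{proof}

\begin{Th}\label{th:ns}
For MIUMPLS with non-speculative costs, a plan of cost at most $k(k+3)/2$ times the value of MC can be found in polynomial time, with $k$ part of the input.
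\end{Th}
\begin{proof}
Let $\rho=k(k+3)/2$ and solve MC. Open each link, and each production arc of each item, on its $(1/\rho)$-grid. This costs at most $\rho(z_F+z_f)$. For a demand $j$ let $B=\rho C_j/k$. By Markov's inequality, its $B$-cheap routes have probability at least $1-k/\rho=k(k+1)/(2\rho)$.

Suppose that no $B$-cheap route is open, and take the cut of Lemma~\ref{lem:cut}(b). Every window has mass less than $1/\rho$. At most $k(k+1)/2$ windows are nonempty, as this requires $\lambda_q<\lambda_l$. Their total mass is thus less than the probability above, which contradicts Lemma~\ref{lem:cut}(a). Hence $j$ has an open route of unit cost at most $kB=\rho C_j$.
\end{proof}

\section{An $O(k^2/\log k)$-approximation for non-speculative costs and a fixed number of plants}
\label{sec:main}

We now gain a factor of order $\log k$, which is impossible relative to MC (Proposition~\ref{prop:gap}). We use a relaxation that locally describes a distribution over transfer schedules. If every link is opened once per mass $\Theta(\eta)$, then about a fraction $\exp(-k^2\eta)$ of these schedules is matched on all links at once. This fraction is still $k^{-1/4}$ when $\eta$ is of order $(\log k)/k^2$. That suffices, because the setup and unit costs can afford to be scaled by its inverse.

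The relaxation is in the spirit of Sherali and Adams (1990). Besides $y,Y\in[0,1]$, it has two kinds of variables. Let $\Gamma_j$ be the set of values of $\gamma_j$. For each demand $j$ there is a probability vector $(\beta_{jB})_{B\in\Gamma_j}$, which describes the largest value of $\gamma_j$ on its route. For each $\tau\in\{0,\dots,NT\}^E$ there is a probability distribution $\mu_\tau$ on the integer vectors $\xi$ with $0\le\xi\le\tau$. Here $\xi_e$ describes the last period up to $\tau_e$ in which link $e$ is open, and is zero if there is none. We minimize $z_F+z_f+\sum_jd_j\sum_BB\beta_{jB}$ subject to
\begin{align}
&\mu_\tau(\xi_e=u)\le Y^e_u,\quad\text{for all }\tau,\ e\in E,\ u\in T,\label{eq:marg}\\
&\mu_\tau\text{ and }\mu_{\tau'}\text{ have the same marginal on }\{e:\tau_e=\tau'_e\},\quad\text{for all }\tau,\tau',\label{eq:cons}\\
&\mu_\tau(\xi_e\notin W_e\text{ for all }e\in E)\le\sum_{B'>B}\beta_{jB'}+\sum_{q\in P}\ \sum_{u\in W_{(0,q)}}y^{iq}_u+\sum_{e\in E}\ \sum_{\tau_e<u\le\lambda_{\hd e}}Y^e_u.\label{eq:cover}
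\end{align}
Constraints \eqref{eq:cover} are imposed for every demand $j=(i,p,t)$, every $B\in\Gamma_j$, every cut $\lambda$ for $j$, and every $\tau$ with $\tau_e\le\lambda_{\hd e}$ for all $e\in E$. For fixed $k$ this is a linear program of polynomial size.

Every plan gives an integral solution of no larger cost, through the interpretation above. Only \eqref{eq:cover} needs checking, and only when its right-hand side is zero. The route of $j$ is then $B$-cheap, so it uses an operation $(e,u)$ with $u\in W_e$. Since the last two sums vanish, $e$ is a link and $u\le\tau_e$. Hence $u\le\xi_e\le\lambda_{\hd e}$, so $\xi_e\in W_e$ and the left-hand side is zero.

The repair step in the following proof adapts the quasi-uniform sampling of Varadarajan (2010) and of Chan, Grant, K\"onemann and Sharpe (2012). It avoids a union bound over the horizon.

\begin{Th}\label{th:main}
There is an absolute constant $C$ such that, for every fixed $k\ge2$, MIUMPLS with $k$ plants and non-speculative costs has a deterministic polynomial-time algorithm with ratio $Ck^2/\log k$.
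\end{Th}
\begin{proof}
By Theorem~\ref{th:ns} we may assume that $k$ exceeds a large absolute constant. Solve the linear program above, and put
\[
\delta=\frac1{\lceil k^{1/4}\rceil},\qquad\varepsilon=\frac{\delta}{4k^2},\qquad L=\Big\lfloor\frac{\ln k}{10k^2\varepsilon}\Big\rfloor,\qquad\eta=2L\varepsilon .
\]
Then $1\le L\le k$ and $(\ln k)/(10k^2)\le\eta\le(\ln k)/(5k^2)$.

\medskip\noindent\emph{Points and views.}
Let $(g^e_n)$ be the $\varepsilon$-grid of link $e$. A \emph{point} is a pair $(e,n)$ with $g^e_n\in T$. Opening it means opening $e$ in period $g^e_n$. The fixed costs of all points add up to at most $z_F/\varepsilon$. For $u\in\{0,\dots,NT\}$, let $n_e(u)$ be the largest $n\ge0$ with $g^e_n\le u$. The \emph{view} of $\lambda\in\{0,\dots,NT\}^P$ is
\[
V(\lambda)=\{(e,n):\ e\in E,\ n=n_e(\lambda_{\hd e})\ge1\}.
\]
A view contains at most one point of each link, and its points satisfy $g^e_n<g^e_{n+1}$.

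\medskip\noindent\emph{Sampling.}
Draw $\theta_e\in\{1,\dots,L\}$ uniformly and independently for $e\in E$, and \emph{select} the points $(e,n)$ with $n\equiv\theta_e\pmod L$. Let $V$ be a subset of a view. Define $\tau(V)$ by $\tau(V)_e=g^e_n$ for $(e,n)\in V$, and $\tau(V)_e=0$ on the other links. A point $(e,n)$ \emph{matches} $\xi$ if $\xi_e=0$, or if some selected point $(e,n')$ has $n'\le n$ and $g^e_{n'}\ge\xi_e$. Let
\[
\Phi(V)=\mu_{\tau(V)}(\text{all points of $V$ match }\xi),
\]
which is a function of $\theta$. We claim that
\begin{equation}\label{eq:conc}
\Pr\nolimits_\theta[\Phi(V)<\delta]\le\exp(-12k^{3/2}/\ln^2k).
\end{equation}

Write $\mu=\mu_{\tau(V)}$. For $(e,n)\in V$, let $D_e(\xi)\ge1$ be the number of indices $n'\le n$ with $g^e_{n'}\ge\xi_e$, so that $D_e(\xi)=\infty$ when $\xi_e=0$. For fixed $\xi$, the points of $V$ match $\xi$ independently, with probabilities $\min\{1,D_e(\xi)/L\}$. If $D_e(\xi)\le D$ for an integer $D\ge1$, then $g^e_{n-D}<\xi_e<g^e_{n+1}$. By \eqref{eq:marg} and Lemma~\ref{lem:grid}, this has $\mu$-probability at most $(D+1)\varepsilon$. Hence $\mu(D_e\le D)\le2D\varepsilon$ for every real $D>0$, and
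\[
\mathbb E_\mu\big[-\ln\min\{1,D_e/L\}\big]=\int_0^\infty\mu\big(D_e<L\exp(-x)\big)\,dx\le2L\varepsilon=\eta .
\]
Jensen's inequality gives $\mathbb E_\theta\Phi(V)\ge\exp(-k^2\eta)\ge k^{-1/5}\ge2\delta$. Changing one shift $\theta_e$ affects only those $\xi$ with $D_e(\xi)<L$, so it changes $\Phi(V)$ by at most $\eta$. By the bounded differences inequality (McDiarmid, 1989), $\Phi(V)$ falls $\delta$ below its mean with probability at most $\exp(-2\delta^2/(k^2\eta^2))$. As $\delta\ge k^{-1/4}/2$, this proves \eqref{eq:conc}.

\medskip\noindent\emph{The relevant views.}
A \emph{pattern} consists of a rooted tree on a subset of the plants, whose child-to-parent pairs are links, and an offset $o_q\in\{0,\dots,L-1\}$ for each vertex $q$ other than the root. There are at most $(kL+2)^k$ patterns. A pattern and a period $t$ define a vector $\lambda$, equal to $t$ at the root and to zero outside the tree, by
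\[
\lambda_q=g^e_{\,n_e(\lambda_l)-o_q},\qquad\text{where $l$ is the parent of $q$ and }e=(q,l).
\]
Let $\mathcal V$ be the family of views of all these vectors. It does not depend on $\theta$.

For a fixed pattern, $\lambda$ is nondecreasing in $t$, so each point belongs to $V(\lambda)$ for an interval of values of $t$. For any set $X$ of points, $V(\lambda)\cap X$ therefore takes at most $2|X|$ nonempty values as $t$ varies. Each value has at most $k^2$ elements. Thus, if $X\ne\emptyset$, some point of $X$ lies in at most
\[
K=2k^2(kL+2)^k
\]
distinct sets $V\cap X$ with $V\in\mathcal V$. Starting with all points, put such a point last, remove it from $X$, and repeat. This orders the points, again independently of $\theta$. In this order, each point is the last element of at most $K$ distinct initial segments of members of $\mathcal V$.

\medskip\noindent\emph{The plan.}
Call a point \emph{forced} if it is the last element of an initial segment $V'$ of a member of $\mathcal V$ with $\Phi(V')<\delta$. By \eqref{eq:conc}, a point is forced with probability at most $K\exp(-12k^{3/2}/\ln^2k)$. This is at most $1/L$, because $\ln(KL)=O(k\log k)$. Open all selected and all forced points. Their expected cost is at most $(2/L)z_F/\varepsilon=4z_F/\eta$. There are at most $L^{k^2}$ choices of $\theta$, a constant for fixed $k$, and we take the cheapest. Finally, open each production arc of each item on its $\delta/(4k)$-grid, at cost at most $(4k/\delta)z_f$.

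\medskip\noindent\emph{The routes.}
Fix a demand $j$, and let $B$ be the smallest element of $\Gamma_j$ with $\sum_{B'>B}\beta_{jB'}\le\delta/4$. Then $\sum_{B'\ge B}\beta_{jB'}>\delta/4$, so $B\le(4/\delta)\sum_{B'}B'\beta_{jB'}$. Suppose that no $B$-cheap route is open, and take the cut $\lambda$ and the tree of Lemma~\ref{lem:cut}(b). Among any $L$ consecutive points of a link, one is selected. If $l$ is the parent of $q$ and $e=(q,l)$, it follows that $\lambda_q=g^e_{n_e(\lambda_l)-o}$ for some $o\in\{0,\dots,L-1\}$. Hence $V=V(\lambda)$ belongs to $\mathcal V$.

Consider constraint \eqref{eq:cover} for $\tau=\tau(V)$. The first sum on its right is at most $\delta/4$. So is the second, since no production window contains a period of its grid. The third is at most $k^2\varepsilon=\delta/4$, since no grid period of $e$ lies in $(\tau_e,\lambda_{\hd e}]$. The right-hand side is thus at most $3\delta/4$.

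Let $V'$ be the longest initial segment of $V$ with $\Phi(V')\ge\delta$, which exists because $\Phi(\emptyset)=1$. All points of $V\setminus V'$ are forced. By \eqref{eq:cons}, the vectors $\xi$ matched by all points of $V'$ have $\mu_\tau$-probability $\Phi(V')$. Take such a vector and a link $e$ with $\xi_e\ge1$. Then $e$ is open in some period of $[\xi_e,\tau_e]$, through either a selected point or a forced one. If $\xi_e$ were in $W_e$, this period would be in $W_e$ too, contrary to the choice of $\lambda$. As $0\notin W_e$, we get $\xi_e\notin W_e$ for all links. So the left-hand side of \eqref{eq:cover} is at least $\delta$, a contradiction.

Therefore $j$ has an open route of unit cost at most $kB\le(4k/\delta)\sum_{B'}B'\beta_{jB'}$. The plan costs at most $\max\{4/\eta,\,4k/\delta\}=O(k^2/\log k)$ times the value of the relaxation.
\end{proof}

\section{Approximation of the multi-plant problem with time-invariant costs}
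\label{sec:ti}

Time-invariant costs violate \eqref{eq:ns} as soon as a link leads to a plant with cheaper storage. Delaying a transfer can then be expensive, and transfers and setups must be synchronized. In this section we do so by opening nested sets of links.

Let the \emph{class} of a link be $\cl(e)=\lceil\log_2F^e\rceil$, or $-\infty$ if $F^e=0$. Each period $u$ will receive a \emph{level} $\lev(u)$, and the links open in $u$ will be those of class at most $\lev(u)$. The following lemma moves a route onto such a schedule.

\begin{Lem}\label{lem:sync}
Let the costs be time-invariant. Consider a route for $(i,p,t)$ that is produced at plant $q$ in period $s$, and let $s\le s'\le t$. Suppose that for each of its transfers $(e,u)$ there is a period of level at least $\cl(e)$
\[
\text{(i) in }[u,t],\qquad\text{and}\qquad\text{(ii) in }[s',\max\{s',u\}].
\]
Then some route of no larger unit cost is produced at $q$ in period $s'$ and uses only open transfers.
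\end{Lem}
\begin{proof}
Delay all operations before $s'$ to $s'$, which only saves holding cost. Every transfer $(e,u)$ now satisfies $\cl(e)\le m(u)$, where
\[
m(u)=\min\Big\{\max_{[s',u]}\lev,\ \max_{[u,t]}\lev\Big\}.
\]
Call $u$ a breakpoint if $\lev(u)=m(u)$. Both $s'$ and $t$ are breakpoints, and transfers at breakpoints are open. Let $a<b$ be consecutive breakpoints and $a<u<b$. No period in $(a,u]$ attains the maximum level of $[s',u]$, so this maximum equals that of $[s',a]$. Hence $m(u)\le m(a)=\lev(a)$, and symmetrically $m(u)\le\lev(b)$. The links used strictly between $a$ and $b$ are thus open in both $a$ and $b$.

Among the plants at which the unit is stored between $a$ and $b$, choose one with least holding cost. Of the transfers strictly between $a$ and $b$, move those preceding this storage to $a$, and the others to $b$. The unit cost does not increase. Doing this for all consecutive breakpoints proves the lemma.
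\end{proof}

\begin{Th}\label{th:ti}
For MIUMPLS with time-invariant costs, a plan of cost at most $16k^2$ times the value of MC can be found in polynomial time, with $k$ part of the input.
\end{Th}
\begin{proof}
\emph{Transfers.} Solve MC. For each finite class $g$ that occurs, put
\[
A_g=\sum_{e:\,\cl(e)\le g}2^{\cl(e)},\qquad\varepsilon_g=\frac{A_g}{8k^2\,2^g}.
\]
Summing a geometric series for each link gives $\sum_g\varepsilon_g\le1/4$. For each $g$, scan the periods, and mark a period with $g$ whenever the mass of the links of class $g$ since the previous such mark reaches $\varepsilon_g$. Let $\lev(u)$ be the largest mark on $u$, or $-\infty$ if there is none. If class $g$ has total mass $X_g$, the open links cost at most $\sum_gA_gX_g/\varepsilon_g=8k^2\sum_g2^gX_g\le16k^2z_F$. Also,
\begin{equation}\label{eq:gapmass}
\text{class $g$ has mass less than $\varepsilon_g$ in any interval whose levels are all below $g$.}
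\end{equation}

\medskip\noindent\emph{Fractional setups.}
Fix an item $i$. Call a route for $j=(i,p,t)$, produced at $q$ in period $s$, \emph{good} if it has three properties: its unit cost is at most $4C_j$; the mass of $y^{iq}$ on $[s,t]$ is at least $1/(4k)$; and its transfers satisfy (i). Each property fails with probability at most $1/4$. For the first, this is Markov's inequality. For the second, the offending periods $s$ have mass less than $1/(4k)$ at each plant. For the third, the offending periods for class $g$ form an interval to which \eqref{eq:gapmass} applies. So the good routes have probability at least $1/4$.

For a plant $q$ and a period $s$, let $s^+$ be the first period such that $y^{iq}$ has mass at least $1/(4k)$ on $[s,s^+]$, if there is one. Let $b_q(s)$ be a period of maximum level in $[s,s^+]$. A good route has $s^+\le t$. Call one of its transfers $(e,u)$ \emph{stranded} if all levels in $[s,\max\{s^+,u\}]$ are below $\cl(e)$. We assign to the route a period $s'\in[s,t]$ satisfying (ii).

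If no transfer is stranded, $s'=b_q(s)$ satisfies (ii). Otherwise, let $g$ be the largest class of a stranded transfer, and let $J$ be the maximal interval containing $s$ whose levels are below $g$. It contains $[s,s^+]$ and the period of this transfer. Let $s'$ be the period following $J$. By (i) we have $s'\le t$, and $\lev(s')\ge g$. Transfers of class at most $\lev(s')$ satisfy (ii). A transfer $(e,u)$ of larger class is not stranded, so $[s,\max\{s^+,u\}]$ contains a period of level at least $\cl(e)$. This period is later than $s'$, and hence than $s^+$. It therefore lies in $[s',u]$, and (ii) holds again.

Define $\bar y_{qu}$ as the sum of $y^{iq}_s$ over all $s$ with $b_q(s)=u$, plus the following terms. For each class $g$ and each maximal interval $J$ with levels below $g$ on which $y^{iq}$ has mass at least $1/(4k)$, add $\varepsilon_g$ at the period following $J$, if there is one. For fixed $g$ these intervals are disjoint, so
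\[
\sum_u\bar y_{qu}\le\Big(1+4k\sum_g\varepsilon_g\Big)\sum_uy^{iq}_u\le(k+1)\sum_uy^{iq}_u .
\]
A route assigned through $g$ and $J$ uses a transfer of class $g$ in $J$, which has probability less than $\varepsilon_g$ by \eqref{eq:gapmass}. Hence, for each demand, the good routes produced at $q$ with $s'=u$ have probability at most $\bar y_{qu}$.

Say that a setup $(q,u)$ \emph{serves} $j$ if it starts a route for $j$ of unit cost at most $4C_j$ whose transfers are open. By Lemma~\ref{lem:sync}, the sum of $4\bar y$ over the setups serving $j$ is at least one.

\medskip\noindent\emph{Integral setups.}
We round this fractional cover by the primal-dual method with reverse deletion. Process the demands of item $i$ by nondecreasing period. If $j$ is not yet served, raise its dual variable $\alpha_j$ until the dual variables of the demands served by some setup $(q,u)$ serving $j$ add up to $f^{iq}$, and choose this setup. At the end, examine the chosen setups in reverse order, and discard each one whose removal leaves all demands served.

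Each kept setup $a$ has a witness: a demand served by $a$, but by no other kept setup and by no setup chosen before $a$. The witness is processed no earlier than the demand for which $a$ was chosen. Let $j=(i,p,t)$ have $\alpha_j>0$, and let $a$ be a kept setup serving $j$. The period of $a$ is at most $t$. Since $a$ was not chosen before the turn of $j$, the period of its witness is at least $t$. A cheapest open route from $a$ to its witness is therefore at some plant in period $t$. Two such setups cannot share this plant, as the one reaching it more cheaply would serve both witnesses. So at most $k$ kept setups serve $j$.

The kept setups thus cost at most $k\sum_j\alpha_j$, which by weak duality is at most $k$ times the cost of $4\bar y$. Over all items, the plan costs at most $16k^2z_F+4k(k+1)z_f+4\sum_jd_jC_j$.
\end{proof}

\section{NP-hardness of approximating the multi-plant problem with a fixed number of plants}
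\label{sec:hard}

This section shows that Theorem~\ref{th:main} is optimal up to the constant $C$. The reduction is from unique games, and a variant of it applies to time-invariant costs.

A \emph{unique game} is a bipartite graph with a permutation $\pi_e$ of $\{1,\dots,R\}$ on each edge. A labeling $\psi$ of the vertices satisfies an edge $e$ with left end $v$ and right end $v'$ if $\psi(v')=\pi_e(\psi(v))$. The Unique Games Theorem (OpenAI, 2026, Theorem~1.1) states that for every $\zeta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish the following cases: some labeling satisfies at least a fraction $1-\zeta$ of the edges, or no labeling satisfies more than a fraction $\zeta$.

Let $\nu_\sigma$ be the distribution on $\{0,1\}^R$ whose coordinates are independently equal to one with probability $\sigma$. For a Boolean function $\phi$, write $\nu_\sigma(\phi)$ for the probability that $\phi=1$, and $\Inf_\sigma(\phi)$ for the expected number of coordinates whose flip changes $\phi$. We use two standard facts (O'Donnell, 2014, Chapters 8 and 10). The Margulis--Russo formula states that $\frac{d}{d\sigma}\nu_\sigma(\phi)=\Inf_\sigma(\phi)$ for nondecreasing $\phi$. Friedgut's (1998) theorem gives, for all $M\ge4$ and $\alpha>0$, a number $K(M,\alpha)$, independent of $R$, with the following property. If $\sigma\in[1/M,2/M]$ and $\Inf_\sigma(\phi)\le100M$, then $\phi$ agrees with a Boolean function of at most $K(M,\alpha)$ coordinates outside a set of $\nu_\sigma$-measure at most $\alpha$.

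Decoding labels from these two facts is due to Dinur and Safra (2005) and Khot and Regev (2008). Kumar, Manokaran, Tulsiani and Vishnoi (2009) developed the general principle of turning a finite gap example for a covering problem into a hardness proof. Our example is the next lemma, whose proof uses double sampling as in Haussler and Welzl (1987).

Let $\mathcal A$ be the family of $n$-element subsets of a set of $M\ge2n$ \emph{colors}. Two members of $\mathcal A$ are \emph{adjacent} if they share at least $n/4$ colors.

\begin{Lem}\label{lem:sets}
Let $n$ be sufficiently large, and let $\mathcal L\subseteq\mathcal A$ with $|\mathcal L|\ge|\mathcal A|/2$. For $\Lambda\in\mathcal L$, let $U(\Lambda)$ be a set of at most $n/100$ colors. Suppose that $U(\Lambda)\subseteq\Lambda$ for all $\Lambda\in\mathcal L$, or that $M=n^2$. Then at least a third of the sets $A\in\mathcal A$ are adjacent to some $\Lambda\in\mathcal L$ with $U(\Lambda)\cap A=\emptyset$.
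\end{Lem}
\begin{proof}
For each set $X$ of $2n$ colors, consider the sets $S$ of the form $U(\Lambda)\cap X$ with $\Lambda\in\mathcal L$ and $\Lambda\subseteq X$. There are at most $\sum_{b\le n/100}\binom{2n}{b}\le(200\mathrm e)^{n/100}\le\exp(0.07n)$ of them. For each, fix one corresponding set $\Lambda(X,S)$.

Draw a uniformly random pair $(\Lambda_0,A)$ of disjoint members of $\mathcal A$, and let $X=\Lambda_0\cup A$. With probability at least $1/2$ we have $\Lambda_0\in\mathcal L$. Given such a $\Lambda_0$, the set $U(\Lambda_0)$ never meets $A$ in the first case. In the second case it meets $A$ with probability at most $\frac n{100}\cdot\frac n{n^2-n}\le\frac1{50}$.

Given $X$, the set $A$ is a uniformly random half of $X$. By the inequality of Hoeffding (1963) for sampling without replacement, $A$ fails to be adjacent to a given $\Lambda(X,S)$ with probability at most $\exp(-n/8)$. So it is adjacent to all of them with probability $1-o(1)$.

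Thus, with probability at least $1/3$, the set $\Lambda=\Lambda(X,U(\Lambda_0)\cap X)$ is defined and adjacent to $A$, and $U(\Lambda)\cap A=U(\Lambda_0)\cap A=\emptyset$. Since $A$ is uniform in $\mathcal A$, the lemma follows.
\end{proof}

\begin{Th}\label{th:hard}
There is an absolute constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate MIUMPLS with $k$ plants
\begin{enumerate}
\item[(a)] within $ck^2/\log k$ when the costs are non-speculative, and
\item[(b)] within $ck/\log k$ when the costs are time-invariant.
\end{enumerate}
This holds even if all demands are zero or one and occur at a single plant.
\end{Th}
\begin{proof}
Let $k'=\lfloor(k-2)/2\rfloor$ and $M=k'^2$. Put $n=\lfloor M/2\rfloor$ in case (a) and $n=k'$ in case (b), and let $\kappa=\lceil\log_{4/3}M\rceil$. Choose an integer $D$, then $\alpha\le1/4$, and then $\zeta$, so that with $K=K(M,\alpha)$,
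\begin{equation}\label{eq:par}
(3/4)^D+D\alpha+D^2K^2\zeta\le\frac1{100|\mathcal A|}\qquad\text{and}\qquad nD\zeta\le1 .
\end{equation}
These numbers, and the corresponding $R$, depend only on $k$. Take a unique game with $m$ edges. A random left or right vertex will always mean the corresponding end of a uniformly random edge.

\medskip\noindent\emph{Plants and periods.}
There are $k'$ suppliers, $k'$ hubs, a reserve plant, a destination, and one idle plant if $k$ is odd. The colors are the $M$ links from suppliers to hubs.

A random \emph{scenario} consists of a random left vertex $v$, independent uniform edges $e_1,\dots,e_D$ at $v$, a uniform set $\Lambda\in\mathcal A$, and independent uniform tuples $x_1,\dots,x_R\in\Lambda^\kappa$. Let $v'_s$ be the right end of $e_s$. Every scenario has probability at least $1/Q$, where $Q=m^D|\mathcal A|n^{\kappa R}$. For a scenario of probability $\rho$, create $\lceil Q\rho\rceil\le2Q\rho$ periods. The periods are ordered arbitrarily.

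For a scenario and a set $A\in\mathcal A$, define $\chi^s(A)\in\{0,1\}^R$ for $s=1,\dots,D$ as follows: its coordinate $\pi_{e_s}(b)$ is one exactly when no entry of $x_b$ lies in $A$.

\medskip\noindent\emph{Items and demands.}
There is an item $(v',A,\omega)$ for each right vertex $v'$, each $A\in\mathcal A$ and each $\omega\in\{0,1\}^R$. Its \emph{weight} is its probability when $v'$ is random, $A$ is uniform and $\omega$ has law $\nu_{2/M}$, independently. The item has one unit of demand at the destination in each period whose scenario satisfies two conditions: $A$ is adjacent to $\Lambda$, and for some $s$ we have $v'=v'_s$ and $\omega\ge\chi^s(A)$. There are no other demands.

\medskip\noindent\emph{Costs.}
Unit production and holding costs are zero at the suppliers and the reserve, and $M$ elsewhere. The setup cost of an item is $M$ times its weight at the reserve, and zero elsewhere. For item $(v',A,\omega)$, the unit transfer cost is zero on the colors in $A$ and on the links from the hubs and the reserve to the destination. On all other links it is $M(NT-t+1)$ in case (a), and $M$ in case (b). Each color has fixed cost $1/Q$, except that in case (a) the colors outside the set $\Lambda$ of the period have fixed cost $M$. All other links have no fixed cost.

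The instance has polynomial size. In case (b) its costs are time-invariant. In case (a) they are non-speculative, since the links with zero unit cost end at plants with holding cost $M$, and the other unit transfer costs fall by $M$ in each period.

\medskip\noindent\emph{Nearly satisfiable games.}
Let $\psi$ satisfy at least a fraction $1-\zeta$ of the edges. In period 1, set up at the reserve every item $(v',A,\omega)$ with $\omega_{\psi(v')}=1$. This costs $M\cdot2/M=2$, and all demands of these items are then met at no further cost.

In a period whose $D$ edges are all satisfied, open the colors in $x_{\psi(v)}$. Any remaining item with demand in this period has $\omega_{\psi(v')}=0$. Hence coordinate $\psi(v')=\pi_{e_s}(\psi(v))$ of the relevant vector $\chi^s(A)$ is zero, and $x_{\psi(v)}$ has an entry in $A$. In every other period, open all of $\Lambda$, which meets each adjacent set. Every demand now has a route of unit cost zero, and the plan costs at most $2+2(\kappa+nD\zeta)\le2\kappa+4$.

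\medskip\noindent\emph{Games of small value.}
Suppose that no labeling satisfies more than a fraction $\zeta$ of the edges, and that some plan costs less than $n/1000$. We derive a contradiction. Each demand follows a single route, so the plan uses no option of cost $M$ or more. For each demand, therefore, either the item has a setup at the reserve, or a color of its set $A$ is open in the period of the demand.

For each scenario choose a period with fewest open colors, and let $U$ be the set of these colors. Then $\mathbb E|U|<n/1000$, and $U\subseteq\Lambda$ in case (a).

Let $\phi_{v'A}(\omega)=1$ if all items $(v',A,\omega')$ with $\omega'\ge\omega$ have a setup at the reserve, and $\phi_{v'A}(\omega)=0$ otherwise. These functions are nondecreasing. For random $v'$ and $A$, the bound on the setup cost gives $\mathbb E\,\nu_{2/M}(\phi_{v'A})\le1/1000$. By the Margulis--Russo formula and the mean value theorem, some $\sigma\in[1/M,2/M]$ has $\mathbb E\Inf_\sigma(\phi_{v'A})\le M$.

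Call $(v',A)$ \emph{light} if $\nu_\sigma(\phi_{v'A})\le1/4$ and $\Inf_\sigma(\phi_{v'A})\le100M$. By Markov's inequality this fails with probability at most $0.014$. For a left vertex $v$, call $(v,A)$ light if at least half of the edges at $v$ lead to vertices $v'$ with $(v',A)$ light. This fails with probability at most $0.028$. A scenario \emph{excuses} $A$ if $(v,A)$ is light, $A$ is adjacent to $\Lambda$, and $\phi_{v'_sA}(\chi^s(A))=1$ for all $s$.

Fix $A$. We bound the probability that it is excused. For each light pair $(v',A)$, Friedgut's theorem approximates $\phi_{v'A}$ by a function of a set $J_{v'}$ of at most $K$ coordinates, which we may take nonempty. Say that $e_s$ and $e_{s'}$, with $s\ne s'$, \emph{collide} if both lead to light pairs and $\pi_{e_s}^{-1}(J_{v'_s})$ meets $\pi_{e_{s'}}^{-1}(J_{v'_{s'}})$.

Consider the following random labeling. Each right vertex $v'$ takes a uniform element of $J_{v'}$. Each left vertex chooses a uniform incident edge $e$, with right end $v'$, and takes an independent uniform element of $\pi_e^{-1}(J_{v'})$. Labels are arbitrary when the pair involved is not light. The expected fraction of satisfied edges is at least $\Pr[e_1,e_2\text{ collide}]/K^2$. A scenario thus contains a collision with probability at most $D^2K^2\zeta$.

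Now fix edges without a collision, of which $D'$ lead to light pairs, and a set $\Lambda$ adjacent to $A$. The $R$ events that $x_b$ has no entry in $A$ are independent, and each has probability at most $(3/4)^\kappa\le\sigma$. As the functions $\phi$ are nondecreasing, raising these probabilities to $\sigma$ does not lower the chance that $\phi_{v'_sA}(\chi^s(A))=1$ for all $s$. After this change the $D'$ approximating functions are independent, and each equals one with probability at most $1/4+\alpha\le1/2$. The chance is therefore at most $2^{-D'}+D\alpha$. If $(v,A)$ is light, then $\mathbb E\,2^{-D'}\le(3/4)^D$ over the choice of the edges. Altogether, $A$ is excused with probability at most the left-hand side of the first inequality in \eqref{eq:par}.

Call a scenario \emph{good} if $|U|\le n/100$ and it excuses no set. A scenario fails to be good with probability at most $0.1+0.01$. Since $2\cdot0.11+3\cdot0.028<1$, Markov's inequality gives a left vertex $v$ with two properties. First, a scenario with this vertex is good with probability at least $1/2$. Second, fewer than a third of the pairs $(v,A)$ are not light.

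Let $\mathcal L$ consist of the sets $\Lambda$ occurring in good scenarios with vertex $v$, so that $|\mathcal L|\ge|\mathcal A|/2$. For each $\Lambda\in\mathcal L$ fix one such scenario, and let $U(\Lambda)$ be its set $U$. By Lemma~\ref{lem:sets}, there are adjacent sets $A$ and $\Lambda\in\mathcal L$ with $(v,A)$ light and $U(\Lambda)\cap A=\emptyset$. The scenario fixed for $\Lambda$ does not excuse $A$, so $\phi_{v'_sA}(\chi^s(A))=0$ for some $s$. Hence some item $(v'_s,A,\omega)$ with $\omega\ge\chi^s(A)$ has no setup at the reserve. It has a demand in the period chosen for this scenario, in which no color of $A$ is open. This is the required contradiction.

It is therefore NP-hard to distinguish optimal cost at most $2\kappa+4=O(\log k)$ from optimal cost at least $n/1000$. Finally, $n=\Theta(k^2)$ in case (a) and $n=\Theta(k)$ in case (b).
\end{proof}

Theorems~\ref{th:main} and~\ref{th:hard} together give the main result.

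\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, the infimum of the ratios attainable in polynomial time for MIUMPLS with non-speculative costs and a fixed number $k$ of plants is $\Theta(k^2/\log k)$ as $k\to\infty$.
\end{corollary}

The same network shows that no rounding of MC can certify this ratio.

\begin{Prop}\label{prop:gap}
Both for non-speculative and for time-invariant costs, the worst-case ratio between the optimal cost and the value of MC is $\Theta(k^2)$.
\end{Prop}
\begin{proof}
The upper bounds are Theorems~\ref{th:ns} and~\ref{th:ti}. For the lower bound, use the plants and unit costs of Theorem~\ref{th:hard} with $n=\lfloor M/2\rfloor$ and a single period, so that both cost assumptions hold. Take one item for each $A\in\mathcal A$, with unit demand at the destination and setup cost $M$ at the reserve. Give each color fixed cost one, and make all other fixed costs zero. Setting $Y=1/n$ on every color and splitting each demand evenly over its set $A$ solves MC at cost $M/n\le3$. A plan of cost less than $M$ must open a color in every member of $\mathcal A$, and hence at least $M-n+1>M/2$ colors.
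\end{proof}

\section{Concluding remarks}
\label{sec:final}

Under non-speculative or time-invariant costs, uncapacitated multi-plant lot-sizing with fixed transfer costs can be approximated within a factor that depends only on the number $k$ of plants. For non-speculative costs and fixed $k$, the best factor is of order $k^2/\log k$ unless $\mathrm{P}=\mathrm{NP}$. The algorithm attaining it is of theoretical interest, since its linear program has $NT^{\Theta(k^2)}$ variables and its advantage appears only for large $k$. The algorithms with quadratic ratios need only the multi-commodity relaxation. We have not determined the order of growth for time-invariant costs, which lies between $k/\log k$ and $k^2$, nor the best ratios for small $k$.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Ahmed, S., He, Q., Li, S., \& Nemhauser, G. L. (2016). On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. arXiv:1602.08515.

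Arkin, E., Joneja, D., \& Roundy, R. (1989). Computational complexity of uncapacitated multi-echelon production planning problems. \emph{Operations Research Letters, 8}, 61--66.

Bienkowski, M., Byrka, J., Chrobak, M., Je\.z, \L., Nogneng, D., \& Sgall, J. (2014). Better approximation bounds for the joint replenishment problem. In \emph{Proceedings of SODA} (pp.~42--54).

Bosman, T., \& Olver, N. (2020). Improved approximation algorithms for inventory problems. In \emph{Proceedings of IPCO}. arXiv:1912.00101.

Chan, T. M., Grant, E., K\"onemann, J., \& Sharpe, M. (2012). Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In \emph{Proceedings of SODA}.

Cunha, J. O., Kramer, H. H., \& Melo, R. A. (2020). On the computational complexity of uncapacitated multi-plant lot-sizing problems. arXiv:2003.04438.

Dinur, I., \& Safra, S. (2005). On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics, 162}, 439--485.

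Dinur, I., \& Steurer, D. (2014). Analytical approach to parallel repetition. In \emph{Proceedings of STOC}.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica, 18}, 27--35.

Haussler, D., \& Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. \emph{Discrete \& Computational Geometry, 2}, 127--151.

Herer, Y. T., \& Tzur, M. (2001). The dynamic transshipment problem. \emph{Naval Research Logistics, 48}, 386--408.

Herer, Y. T., \& Tzur, M. (2003). Optimal and heuristic algorithms for the multi-location dynamic transshipment problem with fixed transshipment costs. \emph{IIE Transactions, 35}, 419--432.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association, 58}, 13--30.

Kakimura, N., Madarasi, P., Matuschke, J., \& Varga, K. (2025). Simultaneous network design with restricted link usage. arXiv:2507.09426.

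Khot, S. (2002). On the power of unique 2-prover 1-round games. In \emph{Proceedings of STOC}.

Khot, S., \& Regev, O. (2008). Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{Journal of Computer and System Sciences, 74}, 335--349.

Kumar, A., Manokaran, R., Tulsiani, M., \& Vishnoi, N. K. (2009). On the optimality of a class of LP-based algorithms. arXiv:0912.1776.

Levi, R., Perakis, G., \& Zhang, E. (2026). Approximation algorithms for inventory problems with decomposable submodular ordering costs. arXiv:2607.21858.

Levi, R., Roundy, R., \& Shmoys, D. (2006). Primal-dual algorithms for deterministic inventory problems. \emph{Mathematics of Operations Research, 31}, 267--284.

Levi, R., Roundy, R., Shmoys, D., \& Sviridenko, M. (2008). A constant approximation algorithm for the one-warehouse multiretailer problem. \emph{Management Science, 54}, 763--776.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics} (pp.~148--188). Cambridge University Press.

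Nascimento, M. C. V., Resende, M. G. C., \& Toledo, F. M. B. (2010). GRASP heuristic with path-relinking for the multi-plant capacitated lot sizing problem. \emph{European Journal of Operational Research, 200}, 747--754.

O'Donnell, R. (2014). \emph{Analysis of Boolean functions}. Cambridge University Press.

OpenAI. (2026). The Unique Games Theorem. Preprint of 23 September 2026, \texttt{github.com/openai/math}.

Sambasivan, M., \& Schmidt, C. P. (2002). A heuristic procedure for solving multi-plant, multi-item, multi-period capacitated lot-sizing problems. \emph{Asia-Pacific Journal of Operational Research, 19}, 87--105.

Sherali, H. D., \& Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics, 3}, 411--430.

van Hoesel, S., Romeijn, H. E., Romero Morales, D., \& Wagelmans, A. P. M. (2005). Integrated lot sizing in serial supply chains with production capacities. \emph{Management Science, 51}, 1706--1719.

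Varadarajan, K. (2010). Weighted geometric set cover via quasi-uniform sampling. In \emph{Proceedings of STOC}.

Wagner, H. M., \& Whitin, T. M. (1958). Dynamic version of the economic lot size model. \emph{Management Science, 5}, 89--96.

Zangwill, W. I. (1969). A backlogging model and a multi-echelon model of a dynamic economic lot size production system: A network approach. \emph{Management Science, 15}, 506--527.

\endgroup
\end{document}
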